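# The Price of Faithfulness in Group Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

A group data valuation is faithful if no owner's payment depends on how the other data are grouped. This rules out the shell company attack. Under the standard axioms, the only linear faithful valuation is the Faithful Group Shapley Value (FGSV). Utilities, however, are rarely evaluated exactly, and on $n$ data points FGSV tolerates evaluation errors only of order $n^{-1/2}$. We determine how much error *any* faithful valuation, linear or not, can tolerate. At fixed accuracy and with $q\ge n^3$ utility evaluations, the answer is
$$\Theta\Big(\min\Big\{\sqrt{\tfrac{\log q}{n}},\ \tfrac1{\log n}\Big\}\Big).$$
The optimum is attained by new nonlinear valuations built from a rising-price procedure. We also show that every efficient null-player valuation that tolerates constant error at a subexponential budget admits a shell company attack that captures almost the whole payout. Under random evaluation noise, preventing the attack requires linearly many evaluations, and FGSV is optimal.

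## 1 Introduction

Data Shapley [8, 11] divides the performance of a trained model among its training points. When data arrive in batches, a common shortcut is the Group Shapley Value (GSV), which treats each owner as one player. Lee, Liu, Tang and Zhang [14] showed that an owner can raise its GSV by spreading its data over several identities, which they call the **shell company attack**. They introduced a faithfulness axiom and proved that, together with Shapley's axioms, it forces FGSV, the sum of a group's individual Shapley values.

This protection appears to have a cost. The cost and error sensitivity of GSV do not depend on the number $n$ of data points. FGSV depends on fine differences between utilities, and it can amplify evaluation errors by a factor of order $\sqrt n$. Such errors are common, since training is randomized [23] and retraining is often replaced by a learned predictor [24]. Is this cost a defect of FGSV, or must every defense pay it?

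The uniqueness theorem of [14] cannot answer this question, because it assumes linearity. We drop linearity and find the optimal trade-off between error tolerance and the number of evaluations. The table gives the rates at fixed accuracy.

| Valuation | Faithful | Evaluations | Tolerated error |
|---|---|---|---|
| GSV | no | $O(1)$ | $\Theta(1)$ |
| FGSV | yes | order $n$, or more | $\Theta(n^{-1/2})$ |
| Rising-Price Value (new) | yes | $2^n$ | $\Theta(1/\log n)$ |
| Best faithful valuation (new) | yes | any $q\ge n^3$ | $\Theta(\min\{\sqrt{(\log q)/n},\,1/\log n\})$ |

Thus a valuation can have any two of faithfulness, polynomial cost, and tolerance to errors of order $1/\log n$, but not all three.

Earlier work treats manipulation, robustness and cost separately. Merging and splitting have been studied axiomatically [12, 20] and, recently, for data attribution [4]. Wang and Jia [23] identify the Banzhaf value as the most noise-robust semivalue, but semivalues are linear and the Banzhaf value is not efficient. Kumabe and Yoshida [13] construct stable allocations for matching and spanning tree games under perturbations of edge weights. Nonlinear valuations based on the least core and on additive approximation appear in [15, 25]. Recent upper and lower bounds on evaluations [16, 22] concern prescribed targets such as the Shapley value. For smooth learners, much of the retraining can be avoided by using derivatives of the loss [17]. Our results concern black-box utilities and optimize over the valuation itself. To our knowledge, this trade-off has not been determined before.

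## 2 Preliminaries: faithful valuations and inexact utilities

**Valuations.** Let $N=[n]$. Logarithms are natural unless a base is shown. Let $\mathcal U$ be the set of utilities $U:2^N\to[-1,1]$ with $U(\emptyset)=0$ and $U(N)\ge0$. A point is *null* if adding it never changes $U$. Points $i,j$ are *interchangeable* if $U(S\cup\{i\})=U(S\cup\{j\})$ whenever $i,j\notin S$. A utility is *$\beta$-deletion stable* if adding one point changes it by at most $\beta$.

A *valuation* assigns a number $\nu_{U,\Pi}(S)$ to every group $S$ of every partition $\Pi$ of $N$.

**Definition 1 (Axioms, after [14]).** A valuation is *admissible* if it satisfies the following.

1. **Null player:** a group of null points receives $0$.
2. **Symmetry:** two groups whose members can be matched into interchangeable pairs receive equal values.
3. **Efficiency:** $\sum_{S\in\Pi}\nu_{U,\Pi}(S)=U(N)$.
4. **Faithfulness:** $\nu_{U,\Pi}(S)=\nu_{U,\Pi'}(S)$ whenever $S\in\Pi\cap\Pi'$.

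A valuation is *shell-proof* if no group can increase its total value by splitting.

Let $\phi_i(U)$ be the value of $\{i\}$ in the partition into singletons. Applying efficiency and faithfulness to the partition consisting of $S$ and singletons gives
$$\nu_{U,\Pi}(S)=\sum_{i\in S}\phi_i(U).\tag{1}$$
Admissible valuations are therefore shell-proof. Conversely, (1) is admissible if $\phi$ has total $U(N)$, vanishes on null points, and commutes with permutations of $N$. FGSV is the case in which $\phi$ is the Shapley value.

**Inexact evaluations.** An *estimator* receives $\Pi$ and $S\in\Pi$, makes at most $q$ oracle calls, and outputs a number. It may be randomized and adaptive, and its other computation is unrestricted. Fix an accuracy $\epsilon\in(0,1]$.

**Definition 2 (Tolerance).** A valuation *tolerates error $\eta$ at budget $q$* if some estimator is within $\epsilon$ of $\nu_{U,\Pi}(S)$ with probability at least $2/3$, for all $U\in\mathcal U$, all $\Pi$ and $S$, and every oracle $\widehat U$ with $\|\widehat U-U\|_\infty\le\eta$. It *tolerates noise $\sigma$ at budget $q$* if the same holds when each call returns the true utility plus independent $\mathcal N(0,\sigma^2)$ noise.

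**Sensitivity of FGSV.** By sampling marginal contributions, GSV tolerates error $\epsilon/4$ at budget $O(\epsilon^{-2})$. A direct calculation shows that FGSV behaves differently.

**Proposition 1.** *Let $n\ge2$. FGSV tolerates error $\epsilon/(6\sqrt n)$ at budget $O(n/\epsilon^2)$, and noise $\sigma$ at budget $O((1+\sigma^2)n/\epsilon^2)$. At no budget does it tolerate an error $\eta\le 1$ with $\eta>\epsilon\sqrt{2n}/(n-1)$.*

## 3 Our results

All proofs are in Appendix A.

### 3.1 The optimal error tolerance

Let $\eta^*(n,q,\epsilon)$ be the supremum of the errors tolerated at budget $q$ by admissible valuations. Set
$$\rho(n,q)=\min\Big\{\sqrt{\frac{\log q}{n}},\ \frac1{\log n}\Big\}.$$

**Theorem 1 (Main theorem).** *There are absolute constants $c,C>0$ such that, for $0<\epsilon\le1/7$, $n\ge n_0(\epsilon)$ and $n^3\le q\le\infty$,*
$$c\,\epsilon^2\rho(n,q)\ \le\ \eta^*(n,q,\epsilon)\ \le\ C\,\epsilon\,\rho(n,q).$$
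*The upper bound holds even without symmetry and even on monotone utilities. The lower bound is attained by a valuation that agrees with FGSV on additive utilities, and one run of its estimator serves all groups of all partitions.*

At polynomial budgets, FGSV is therefore within a factor $O(\sqrt{\log n})$ of the best tolerance. Improving its tolerance by a factor $n^{\delta}$, for $0<\delta<1/2$, is possible and takes $\exp(\Theta(n^{2\delta}))$ evaluations. Beyond $\log q\asymp n/\log^2n$, further evaluations do not improve the rate.

Sections 3.2 and 3.3 give the two upper bounds. Sections 3.4 and 3.5 give the construction.

### 3.2 Every cheap and robust valuation admits a shell company attack

Divide the data into three equal parts, and let $d_1,d_2,d_3$ be the fractions of the parts present in a training set. Consider the utility $\max d+\min d-\operatorname{median}d$. It equals $d_1$ whenever $d_2=d_3$.

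**Key observation 1.** If one owner holds parts 2 and 3 and their boundary is hidden, an estimator sees $d_2\approx d_3$ on all of its queries. That owner then looks null. The same is true of every pair of parts, yet some pair receives two thirds of the payout when the three parts are declared separately.

Hidden random partitions are a standard source of oracle lower bounds in optimization [6, 10, 19]. Here they apply to every valuation at once.

**Theorem 2 (Universal shell company attack).** *Let $3\le K\le n$ and $0<\alpha\le1$. Let $\nu$ satisfy null player and efficiency. Suppose that either*

- *(a) $\nu$ tolerates error $\eta$ at a budget $q<\frac1{8K^2}\exp\big(\frac{n\eta^2}{9K\alpha^2}\big)$, or*
- *(b) $\nu$ tolerates noise $\sigma>0$ at a budget $q\le\frac{n\sigma^2}{11K^3\alpha^2}$.*

*Then each of the following holds for some $(6K/n)$-deletion stable $U\in\mathcal U$ with $U(N)=\alpha$.*

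1. *One of two groups receives at most $2\epsilon$, but receives at least $\alpha(1-1/K)$ after splitting into $K-1$ groups.*
2. *$U$ is monotone, and some group receives at most $2\epsilon$ in one partition and at least $\alpha/K$ in another.*
3. *Provided $\nu$ agrees with FGSV on additive utilities, $U$ is monotone and a split raises a group's total from at most $\alpha/2+2\epsilon$ to at least $\alpha(1-1/K)$.*

With $\alpha=1$, small $\epsilon$ and large $K$, the attacker in part 1 goes from almost nothing to almost everything. Taking $K=3$ and $\alpha=4\epsilon$ gives the following.

**Corollary 1.** *Let $\epsilon\le1/7$, and let $\nu$ be shell-proof and satisfy null player and efficiency. If $\nu$ tolerates error $\eta$ at budget $q\ge1$, then $\eta\le21\epsilon\sqrt{\log(72q)/n}$. If it tolerates noise $\sigma$ at budget $q$, then $q=\Omega(\sigma^2n/\epsilon^2)$.*

By Proposition 1, at any fixed noise level $\sigma>0$, FGSV has the optimal budget $\Theta(n/\epsilon^2)$ among all such valuations.

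**Remark 1.** The algorithm of [14] assumes that mixed second differences of $U$ at size $s$ are $O(s^{-3/2-\upsilon})$. For $0<\upsilon<1/2$, this assumption does not remove the obstruction. On such utilities, a valuation as in Corollary 1 tolerates error at most $O(n^{\upsilon-1/2}+\sqrt{\log(72q)/n})$.

### 3.3 A barrier at every budget

**Key observation 2.** There is a utility with a family of groups, each within $O(1/\log n)$ of being null, such that every non-null point lies in half of the groups. A faithful valuation must give one of these groups at least half of the payout.

The utility is the standard integrality-gap example for set cover, also used in [2] to study subadditive valuations.

**Theorem 3.** *Let $n\ge3$ and $\epsilon\le1/7$. No valuation satisfying null player, efficiency and faithfulness tolerates error $7\epsilon/\lfloor\log_2(n+1)\rfloor$ at any budget, even on monotone utilities.*

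### 3.4 The Rising-Price Value

Let $W:2^N\to[0,\infty)$ with $W(\emptyset)=0$. A buyer chooses a random training set $S$. If point $i$ is used with probability $y_i$, the buyer is charged $\tau y_i^2/2$ for it. The best expected utility with these marginals is the concave closure
$$\overline W(y)=\max\{\mathbb E\,W(S):\ \mathbb P(i\in S)=y_i\text{ for all }i\}.$$
We raise $\tau$ from $0$ to $\infty$ and credit each point with the part of the buyer's surplus that its rising charge removes:
$$y_\tau=\operatorname*{arg\,max}_{y\in[0,1]^n}\Big\{\overline W(y)-\frac\tau2\|y\|_2^2\Big\},\qquad \Psi_i(W)=\frac12\int_0^\infty y_{\tau,i}^2\,d\tau.\tag{2}$$

**Theorem 4.** *The map $\Psi$ has the following properties.*

1. *It is nonnegative, commutes with permutations, vanishes on null points, and has total $\sum_i\Psi_i(W)=\max W$.*
2. *If $W(S)=W_1(S\cap B)+W_2(S\setminus B)$, where $W_1,W_2$ vanish at $\emptyset$, then $\Psi(W)$ equals $\Psi(W_1)$ on $B$ and $\Psi(W_2)$ outside $B$. In particular, $\Psi$ returns the weights of an additive $W$.*
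3. *Let $0<s\le n$. If $W$ and $W'$ vanish on all sets of size less than $s$, and $\|W-W'\|_\infty\le\delta$, then*
$$\|\Psi(W)-\Psi(W')\|_1\le\sqrt{40\,\delta\,(\max W+\max W')\log(en/s)}.$$

For monotone $U$, we call $\Psi(U)$ the **Rising-Price Value (RPV)**. For general $U$, we apply $\Psi$ to $A\mapsto\max_{S\subseteq A}U(S)$ and rescale to total $U(N)$. Part 3 with $s=1$ shows that an error $\eta$ moves at most $O(\sqrt{\eta\log n})$ of the payout. Lemma 2 below handles the rescaling. This matches Theorem 3.

Two ingredients are classical. Strongly concave maximization is stable [3], and coordinatewise squaring transfers $\ell_2$ stability to $\ell_1$, as in the Mazur map [1]. The closest solution concept we know is the egalitarian solution of Dutta and Ray [5], with which $\Psi$ coincides on convex games (Appendix A.4).

### 3.5 Attaining the optimum with a limited budget

RPV reads all of $U$. To reduce the cost, we break the passage from $N$ to $\emptyset$ into $m$ short steps and apply $\Psi$ to each step.

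Let $p_t=\sin^2\frac{\pi t}{2m}$. For a vector of *levels* $\ell\in\{0,\dots,m\}^n$, let $G_U(\ell)=\mathbb E\,U(S)$, where $S$ contains each $i$ independently with probability $p_{\ell_i}$. This is Owen's multilinear extension [18] on a grid. Near the diagonal, it can be estimated by importance sampling.

Step $b$ brings the points down to level $b$. If every point had to come down at every step, each step would incur the factor $\log n$ of Theorem 4, and the resulting bound would not be optimal.

**Key observation 3.** If $s$ points may stay behind, the factor is only $\log(en/s)$. Choosing $s$ according to the ruler sequence $1,2,1,4,1,2,1,8,\dots$ makes this factor constant on average. It also keeps the points left behind sparse enough for importance sampling.

For an integer $a\ge1$, let $r(a)$ be the largest power of $2$ dividing $a$. Set $c_a=n/r(a)^5$ and $c_0=0$. For $b=0,\dots,m-1$, define
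$$T_b=\big\{\ell\in\{b,\dots,m\}^n:\ |\{i:\ell_i>a\}|\le c_a\text{ for all integers }b<a<m\big\},$$
and let $T=\bigcup_bT_b$. For any $G:T\to[-1,1]$ with $G(\mathbf 0)=0$, define
$$M_b(A)=\max\{G(\ell):\ \ell\in T_b,\ \ell_i=b\text{ for }i\notin A\},\qquad V_b=\max_{|A|\le c_b}M_b(A),$$
$$W_b=(M_b-V_b)_+,\qquad \psi=\sum_{b=0}^{m-1}\Psi(W_b),\qquad \Phi(G)=G(m\mathbf 1)_+\,\frac{\psi}{\|\psi\|_1},\tag{3}$$
with $\Phi(G)=0$ if $\psi=0$. Our valuation is $\phi^{(m)}(U)=\Phi(G_U)$. The case $m=1$ is RPV.

> **Algorithm 1: Approximate $\phi^{(m)}(U)$**
>
> **Require:** oracle $\widehat U$, clipped to $[-1,1]$; number of levels $m$; error bound $\eta\in(0,1]$.
>
> 1. Set $R=e^{2200n/m^2}$, $k_1=\lceil4R/\eta^2\rceil$ and $k_2=\lceil8\log(3(m+1)^n)\rceil$.
> 2. For each $b=0,\dots,m-1$, draw $k_2$ batches of $k_1$ sets, including each point independently with probability $p_{b+1/2}$. Evaluate $\widehat U$ on these sets.
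> 3. For each $\ell\in T$, choose $b$ with $\ell\in T_b$. Let $\widehat G(\ell)$ be the median of the $k_2$ importance-sampling estimates of $G_U(\ell)$ from the batches of step $b$.
> 4. Clip $\widehat G$ to $[-1,1]$, set $\widehat G(\mathbf 0)=0$, and **return** $\Phi(\widehat G)$.

Write $\Lambda=5m+\log n$.

**Theorem 5.** *For every $m\ge1$, the valuation $\phi^{(m)}$ is admissible and nonnegative. Algorithm 1 makes $O\big(mn\log(m+1)\,\eta^{-2}e^{2200n/m^2}\big)$ evaluations. If $\|\widehat U-U\|_\infty\le\eta$, then with probability at least $2/3$,*
$$\|\Phi(\widehat G)-\phi^{(m)}(U)\|_1\le27\sqrt{2\eta\Lambda}.$$

For $m>1$, this valuation need not return the weights of an additive utility. This can be corrected at a constant-factor cost.

**Proposition 2.** *For every $m$ and $\epsilon$, there is an admissible valuation that agrees with FGSV on additive utilities and has the following property. If the oracle error is at most $\eta=\epsilon^2/(2888\Lambda)$, the evaluations of Algorithm 1 suffice to estimate its vector $\phi$ within $\epsilon$ in $\ell_1$, with probability at least $2/3$.*

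## 4 Conclusion and discussion

The sensitivity of FGSV is largely the price of defending against shell companies. At polynomial budgets, no efficient null-player defense improves on it by more than a factor $O(\sqrt{\log n})$. With unlimited evaluations, giving up linearity raises the tolerance of faithful valuations from $n^{-1/2}$ to $1/\log n$, and no further. Theorem 1 gives the optimal rate at every budget in between.

The results are worst-case statements about black-box utilities, and the constants are not optimized. As in [14], we count utility evaluations. A direct implementation of (3) takes exponential time. The dependence on accuracy in Theorem 1 is determined only up to the gap between $\epsilon^2$ and $\epsilon$. For budgets between order $n$ and $n^3$, our bounds differ by $O(\sqrt{\log n})$. We do not address the copier attack discussed in [14].

## Appendix A. Proofs

We use the following **testing fact** repeatedly. If an estimator's output laws on two valid instances have total variation distance less than $1/3$, then the two target values differ by at most $2\epsilon$. Otherwise, the two success intervals would be disjoint, and the first would have probability at least $2/3$ under one law and at most $1/3$ under the other.

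### A.1 Proof of Proposition 1

For $0<s=|S|<n$, let $\kappa_i(S)$ be the coefficient of $U(S)$ in the Shapley value of $i$. It equals $\binom ns^{-1}/s$ if $i\in S$, and $-\binom ns^{-1}/(n-s)$ otherwise. The coefficient of $U(S)$ in $\operatorname{FGSV}(A)$ is thus
$$\kappa_A(S)=\sum_{i\in A}\kappa_i(S)=\binom ns^{-1}\frac{n|S\cap A|-s|A|}{s(n-s)}.$$
Also $\kappa_A(N)=|A|/n$.

**Estimation.** For uniform $S$ of size $s$, the variance of $|S\cap A|$ is at most $s(n-s)/(4(n-1))$. Hence
$$Z:=\sum_{S\ne\emptyset}|\kappa_A(S)|\le1+\frac{n}{2\sqrt{n-1}}\sum_{s=1}^{n-1}\frac1{\sqrt{s(n-s)}}\le1+\frac{\pi n}{2\sqrt{n-1}}\le3\sqrt n.$$
Sample $S$ with probability $|\kappa_A(S)|/Z$, and multiply the oracle's answer by $Z\operatorname{sign}\kappa_A(S)$. With error $\eta$ and answers clipped to $[-1,1]$, the bias is at most $Z\eta$ and the variance at most $Z^2$. With noise $\sigma$, there is no bias and the variance is at most $Z^2(1+\sigma^2)$. Averaging and Chebyshev's inequality give both positive claims.

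**Sensitivity.** For $0<s<n$, we have $\sum_i\kappa_i(S)=0$ and $\big(\sum_i\kappa_i(S)^2\big)^{1/2}\ge2n^{-1/2}\binom ns^{-1}$. For a uniformly random subset $A$, therefore, $\kappa_A(S)=\frac12\sum_i\xi_i\kappa_i(S)$ with independent signs $\xi_i$. Khintchine's inequality $\mathbb E|\sum_i\xi_ix_i|\ge\|x\|_2/\sqrt2$ [21] shows that some $A$ satisfies
$$\sum_{0<|S|<n}|\kappa_A(S)|\ge\frac{n-1}{\sqrt{2n}}.$$
Let $U^\pm(S)=\pm\eta\operatorname{sign}\kappa_A(S)$ for $0<|S|<n$, and $U^\pm(\emptyset)=U^\pm(N)=0$. The zero oracle is valid for both utilities. Their values for $A$ differ by at least $2\eta(n-1)/\sqrt{2n}>2\epsilon$, contradicting the testing fact. ∎

### A.2 Proof of Theorem 2

Fix $K$ sizes that sum to $n$ and differ by at most one. Each is at least $n/(2K)$. Let $\mathbf A=(A_1,\dots,A_K)$ be a partition with these sizes, and write
$$d_j(S)=\frac{|S\cap A_j|}{|A_j|},\qquad \bar d_j(S)=\frac{|S\setminus A_j|}{n-|A_j|},\qquad \Pi_j=\{A_j,N\setminus A_j\}.$$
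Let $d_{(1)}\le\dots\le d_{(K)}$ be the order statistics of $d\in\mathbb R^K$. For $\lambda\in[0,1]$, define
$$f(d)=\lambda(d_{(1)}+d_{(K)})+(1-2\lambda)d_{(2)},$$
$$U_{\mathbf A}=\alpha f(d_1,\dots,d_K),\qquad U_j=\alpha\big(\lambda d_j+(1-\lambda)\bar d_j\big).$$

The function $f$ lies between $d_{(1)}$ and $d_{(K)}$ and is $3$-Lipschitz in the sup norm. It is monotone if $\lambda\le1/2$. So $U_{\mathbf A}\in\mathcal U$ is $(6K/n)$-deletion stable, and $U_{\mathbf A}(N)=\alpha$. If one coordinate of $d$ is $x$ and all the others are $y$, then $f(d)=\lambda x+(1-\lambda)y$. Consequently,
$$|U_{\mathbf A}(S)-U_j(S)|\le3\alpha\max_{l\ne j}|d_l(S)-\bar d_j(S)|.\tag{4}$$

**Lemma 1.** *Under (a) or (b), there is a partition $\mathbf A$ such that $|\nu_{U_{\mathbf A},\Pi_j}(A_j)-\nu_{U_j,\Pi_j}(A_j)|\le2\epsilon$ for all $j$.*

*Proof.* Choose $\mathbf A$ uniformly at random. Fix $j$ and condition on $A_j$. Each other $A_l$ is then a uniform subset of $N\setminus A_j$ of its prescribed size. For fixed $S$, Hoeffding's inequality for sampling without replacement [9] gives
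$$\mathbb P\big(|d_l(S)-\bar d_j(S)|>t\big)\le2e^{-2|A_l|t^2}\le 2e^{-nt^2/K}.$$
Also, $d_l(S)$ has mean $\bar d_j(S)$ and variance at most $K/(2n)$. By (4),
$$\mathbb P\big(|U_{\mathbf A}(S)-U_j(S)|>\eta\big)\le2Ke^{-n\eta^2/(9K\alpha^2)},\qquad \mathbb E\big(U_{\mathbf A}(S)-U_j(S)\big)^2\le\frac{9\alpha^2K^2}{2n}.\tag{5}$$

Consider the *reference run* of the estimator on input $(\Pi_j,A_j)$ with utility $U_j$. In case (a), give it exact answers. This run depends on $\mathbf A$ only through $A_j$. Hence (5) applies to each of its queries, although they are adaptive.

*Case (a).* Define an oracle that returns $U_j(S)$ if this is within $\eta$ of $U_{\mathbf A}(S)$, and returns $U_{\mathbf A}(S)$ otherwise. It is valid for $U_{\mathbf A}$. With the same random seed, the run on this oracle equals the reference run unless the reference run queries a set of the second kind. By (5) and (a), this event has probability less than $1/(4K)$. By Markov's inequality, its conditional probability given $\mathbf A$ is at least $1/4$ for less than a $1/K$ fraction of partitions.

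*Case (b).* Given $\mathbf A$, the chain rule shows that the relative entropy of the reference transcript with respect to the transcript for $U_{\mathbf A}$ is
$$\frac1{2\sigma^2}\,\mathbb E\sum_{t\le q}\big(U_{\mathbf A}(S_t)-U_j(S_t)\big)^2,$$
where $S_t$ are the reference queries. By (5) and (b), its average over $\mathbf A$ is at most $9/(44K)$. It is therefore at least $2/9$ for less than a $1/K$ fraction of partitions. On the others, Pinsker's inequality gives total variation distance less than $1/3$.

In both cases, a union bound over $j$ gives one $\mathbf A$ for which all $K$ pairs of output laws are at distance less than $1/3$. The testing fact completes the proof. ∎

*Proof of Theorem 2.* Take $U=U_{\mathbf A}$ from Lemma 1. By efficiency, in the partition $\mathbf A$ some group receives at most $\alpha/K$, and some group receives at least $\alpha/K$.

1. Let $\lambda=1$. The group $N\setminus A_j$ is null for $U_j$, so $\nu_{U_j,\Pi_j}(A_j)=\alpha$. Hence $\nu_{U,\Pi_j}(N\setminus A_j)\le2\epsilon$ for every $j$. Choose $j$ with $\nu_{U,\mathbf A}(A_j)\le\alpha/K$. Splitting $N\setminus A_j$ into the remaining $A_l$ earns at least $\alpha(1-1/K)$.
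2. Let $\lambda=0$. Now $A_j$ is null for $U_j$, so $\nu_{U,\Pi_j}(A_j)\le2\epsilon$ for every $j$. Choose $j$ with $\nu_{U,\mathbf A}(A_j)\ge\alpha/K$.
3. Let $\lambda=1/2$. Since $U_j$ is additive, $\nu_{U_j,\Pi_j}(A_j)=\alpha/2$. Conclude as in part 1. ∎

*Proof of Remark 1.* Take $K=3$, $\lambda=1$, $\alpha=4\epsilon$ and $h=n^{\upsilon-1/2}$, with $n$ large enough that $h\le1/8$. Replace $f$ by
$$f^h(d)=\mathbb E[f(d+h\zeta)-f(h\zeta)],$$
where $\zeta$ is uniform on $[-1,1]^3$. Then $f^h(\mathbf 0)=0$, $f^h(\mathbf 1)=1$ and $|f^h-f|\le6h$, so the new utility lies in $\mathcal U$. It remains $O(1/n)$-deletion stable.

Each partial derivative of $f^h$ is an average of difference quotients of $f$ with step $2h$, so it is $(3/h)$-Lipschitz. Mixed second differences of the utility are thus $O(1/(hn^2))=O(n^{-3/2-\upsilon})$. Those of $U_j$ vanish. The right side of (4) increases by $6\alpha h$, so the proof of case (a) applies with $\eta-6\alpha h$ in place of $\eta$ whenever this is positive. ∎

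### A.3 Proof of Theorem 3

Let $k=\lfloor\log_2(n+1)\rfloor$ and $\alpha=7\epsilon$. Identify a subset $X\subseteq N$ with $\mathbb F_2^k\setminus\{0\}$. For $v\in\mathbb F_2^k$, let $H_v=\{x\in X:\langle v,x\rangle=1\}$. Define $U(S)$ as $\alpha/k$ times the least number of sets $H_v$ that cover $S\cap X$.

The $k$ coordinate vectors give a cover of $X$. Fewer than $k$ linear forms have a common nonzero root, so no smaller cover exists. Thus $U$ is monotone and $U(N)=\alpha$. Points outside $X$ are null.

Each point of $X$ lies in $H_v$ for exactly half of the vectors $v$. By (1), the average of $\sum_{i\in H_v}\phi_i(U)$ over $v$ is $\alpha/2$. Fix $v$ for which this sum is at least $\alpha/2$.

Let $U'(S)=U(S\setminus H_v)$. This utility is monotone, and $H_v$ is null for it. Adding $H_v$ to a cover shows that $0\le U-U'\le\alpha/k$. So the oracle $U'$ is valid for both utilities at error $\alpha/k$. The two values of $H_v$ differ by at least $\alpha/2>2\epsilon$, contradicting the testing fact. ∎

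### A.4 Proof of Theorem 4

The function $\overline W$ is concave and piecewise linear. The objective in (2) is therefore $\tau$-strongly concave, and $y_\tau$ is unique and continuous in $\tau$. Write $E(\tau)$ for the optimal value and $w=\max W$.

Suppose that $W$ vanishes on sets of size less than $s$. This always holds for $s=1$. By Markov's inequality,
$$\overline W(y)\le w\|y\|_1/s\le w\sqrt n\,\|y\|_2/s.$$
Since the objective is $0$ at $y=0$, it follows that
$$0\le E(\tau)\le\frac{w^2n}{2s^2\tau},\qquad \|y_\tau\|_2\le\min\Big\{\sqrt n,\ \frac{2w\sqrt n}{s\tau}\Big\}.\tag{6}$$

**Part 1.** Uniqueness gives invariance under relabeling. If $i$ is null, deleting it from the buyer's random set preserves the expected utility and removes its charge. Hence $y_{\tau,i}=0$.

The function $E$ is a maximum of affine functions of $\tau$. It is convex, with subgradient $-\|y_\tau\|_2^2/2$ at $\tau$. We have $w-\tau n/2\le E(\tau)\le w$, and $E(\infty)=0$ by (6). Therefore
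$$\frac12\int_0^\infty\|y_\tau\|_2^2\,d\tau=E(0+)-E(\infty)=w.\tag{7}$$

**Part 2.** The concave closure of $W$ is the sum of those of $W_1$ and $W_2$. One inequality follows by restricting the random set to each part, and the other by combining independent random sets. The optimization in (2) therefore separates. The additive case follows by applying (7) to single points.

**Part 3.** Let $y'_\tau$ and $w'$ correspond to $W'$. Replacing the maximizer of either objective by that of the other loses at least $\frac\tau2\|y_\tau-y'_\tau\|_2^2$. Adding these two inequalities and using $\|\overline W-\overline{W'}\|_\infty\le\delta$ gives
$$\tau\|y_\tau-y'_\tau\|_2^2\le2\delta.$$
By Cauchy–Schwarz,
$$\|\Psi(W)-\Psi(W')\|_1\le\frac12\int_0^\infty\|y_\tau-y'_\tau\|_2\big(\|y_\tau\|_2+\|y'_\tau\|_2\big)d\tau\le\sqrt{\delta/2}\,(I+I'),$$
where $I=\int_0^\infty\|y_\tau\|_2\,\tau^{-1/2}d\tau$ and $I'$ is defined in the same way.

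If $w=0$, then $I=0$. Otherwise, split the integral at $w/n$ and $wn/s^2$. By (6), the first piece is at most $2\sqrt w$ and the last is at most $4\sqrt w$. By Cauchy–Schwarz and (7), the middle piece is at most $\sqrt{2w}\sqrt{2\log(n/s)}$. Thus
$$I\le\sqrt w\big(6+2\sqrt{\log(n/s)}\big)\le\sqrt{40\,w\log(en/s)}.$$
The corresponding bound for $I'$ and the inequality $\sqrt w+\sqrt{w'}\le\sqrt{2(w+w')}$ finish the proof. ∎

*Convex games.* For supermodular $W$, the Dutta–Ray solution $x$ satisfies $\sum_{i\in S}x_i\ge W(S)$ for all $S$, with equality on the upper level sets of $x$ [5, 7]. Hence $\overline W(y)\le\langle x,y\rangle$, with equality at $y_i=\min\{1,x_i/\tau\}$, which is a mixture of those level sets and $\emptyset$. This vector is the maximizer in (2) for the additive game with weights $x$, and so also for $W$. Thus $\Psi(W)=x$.

### A.5 Proof of Theorem 5

We use two lemmas, proved at the end of this subsection. Write $\|\cdot\|_T$ for the sup norm on $T$.

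**Lemma 2 (Stability).** *Let $G,G':T\to[-1,1]$ vanish at $\mathbf 0$. The vector $\psi$ in (3) satisfies $\|\psi\|_1\ge G(m\mathbf 1)_+$. Moreover, $\|\Phi(G)-\Phi(G')\|_1\le27\sqrt{\Lambda\|G-G'\|_T}$.*

**Lemma 3 (Importance weights).** *Let $\ell\in T_b$. Let $P_\ell$ be the product law with marginals $p_{\ell_i}$, and let $Q_b$ be the product law with all marginals $p_{b+1/2}$. Then $\mathbb E_{Q_b}(dP_\ell/dQ_b)^2\le e^{2200n/m^2}$.*

*Proof of Theorem 5.* The construction is nonnegative and commutes with permutations. Since $G_U(m\mathbf 1)=U(N)$, the first claim of Lemma 2 shows that $\psi=0$ only if $U(N)=0$. This gives efficiency.

If $i$ is null for $U$, then $G_U$ does not depend on $\ell_i$. Lowering $\ell_i$ to $b$ preserves membership in $T_b$. So $i$ is null for every $M_b$ and $W_b$, and it receives $0$ by Theorem 4. The valuation is therefore admissible.

Fix $\ell\in T_b$. Under $Q_b$, the variable $(dP_\ell/dQ_b)(S)\,\widehat U(S)$ has mean within $\eta$ of $G_U(\ell)$. By Lemma 3, its variance is at most $R$. A batch average misses this mean by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median misses it by more than $\eta$ with probability at most $e^{-k_2/8}$. Since $|T|\le(m+1)^n$, a union bound gives
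$$\mathbb P\big(\|\widehat G-G_U\|_T\le2\eta\big)\ge2/3.\tag{8}$$
Lemma 2 gives the error bound. The number of evaluations is $mk_1k_2$. ∎

*Proof of Lemma 2.* Set $V_m=G(m\mathbf 1)$, and note that $V_0=G(\mathbf 0)=0$. We claim that $M_b(N)\ge V_{b+1}$ for every $b<m$.

If $b+1<m$, then $V_{b+1}$ is attained at a vector of $T_{b+1}$ with at most $c_{b+1}$ coordinates above $b+1$. Such a vector lies in $T_b$. If $b+1=m$, the claim holds because $m\mathbf 1\in T_{m-1}$.

Let $w_b=\max W_b=M_b(N)-V_b\ge0$. By Theorem 4 and telescoping,
$$w:=\|\psi\|_1=\sum_bw_b\ \ge\ G(m\mathbf 1)_+=:u.$$

Next, $W_b$ vanishes on sets of size less than $s_b$, where $s_0=1$ and $s_b=c_b$ for $b\ge1$. The product $\prod_{b=1}^{m-1}r(b)$ is the largest power of $2$ dividing $(m-1)!$, so it is at most $2^{m-1}$. Hence
$$\sum_{b=0}^{m-1}\log(en/s_b)\le m+\log n+5(m-1)\log2\le\Lambda.$$

Let $\delta=\|G-G'\|_T$, and use primes for the quantities defined from $G'$. Assume without loss of generality that $w\ge w'$. If $w=0$, both outputs vanish, so assume $w>0$. We have $\|W_b-W'_b\|_\infty\le2\delta$. Theorem 4 and Cauchy–Schwarz give
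$$\|\psi-\psi'\|_1\le\sum_b\sqrt{80\,\delta\,(w_b+w'_b)\log(en/s_b)}\le\sqrt{160\,\delta w\Lambda}.$$
If $w'>0$, then $\|\psi/w-\psi'/w'\|_1\le2\|\psi-\psi'\|_1/w$. If $w'=0$, then $u'=0$. In either case,
$$\|\Phi(G)-\Phi(G')\|_1\le|u-u'|+\frac{2u}{w}\|\psi-\psi'\|_1\le\delta+\frac{2u}{\sqrt w}\sqrt{160\,\delta\Lambda}.$$
Finally, $u/\sqrt w\le\sqrt u\le1$, and $\delta\le2\le\Lambda$. The right side is at most $(1+2\sqrt{160})\sqrt{\delta\Lambda}\le27\sqrt{\delta\Lambda}$. ∎

*Proof of Lemma 3.* Write $p=p_{b+1/2}$. The second moment equals
$$\prod_i\Big(1+\frac{(p_{\ell_i}-p)^2}{p(1-p)}\Big).$$
Let $\theta=\frac{\pi(b+1/2)}{2m}$, $\theta_i=\frac{\pi\ell_i}{2m}$, $\Delta_i=|\theta_i-\theta|$ and $J_i=\max\{\ell_i-b,1\}$. Then
$$|p_{\ell_i}-p|=|\sin(\theta_i+\theta)\sin(\theta_i-\theta)|\le(\sin2\theta+\Delta_i)\Delta_i.$$
Also $p(1-p)=\frac14\sin^22\theta$, $\sin2\theta\ge\sin\frac\pi{2m}\ge\frac1m$, and $\Delta_i\le\frac{\pi J_i}{2m}$. Therefore
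$$\frac{(p_{\ell_i}-p)^2}{p(1-p)}\le4\Delta_i^2(1+m\Delta_i)^2\le\frac{66J_i^4}{m^2}.$$

For each integer $t\ge0$, the interval $(b,b+2^t]$ contains a multiple $a$ of $2^t$. If some $\ell_i$ exceeds $b+2^t$, then $a<m$, so the constraint at $a$ applies. In all cases,
$$|\{i:\ell_i>b+2^t\}|\le n2^{-5t}.$$
It follows that
$$\sum_iJ_i^4\le n+\sum_{t\ge0}2^{4(t+1)}\,n2^{-5t}=33n.$$
The product is at most $\exp(66\cdot33\,n/m^2)\le e^{2200n/m^2}$. ∎

### A.6 Proof of Proposition 2

We blend $\Phi$ with a best additive fit whenever that fit is very good. Least-norm uniform fits are also used in [15].

For $x\in\mathbb R^n$, let $G_x(\ell)=\sum_ix_ip_{\ell_i}$. Choose $b$ with $p_{b+1}-p_b\ge1/m$. The box $\{b,b+1\}^n$ lies in $T$, and $G_x$ has oscillation $(p_{b+1}-p_b)\|x\|_1$ on it. Hence
$$\|x\|_1\le2m\|G_x\|_T.\tag{9}$$
Let $\gamma=\epsilon/38$. Given $G$, define
$$D=\min_{\|x\|_1\le2}\|G-G_x\|_T,\qquad t=(1-mD/\gamma)_+,$$
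and let $x$ be the minimizer of least Euclidean norm.

**The valuation.** Take $G=G_U$, and let $B$ be the set of null points. Varying only the coordinates of $B$ in the box leaves $G$ unchanged, so $\sum_{i\in B}|x_i|\le2mD$. Evaluating at $m\mathbf 1$ gives $|\sum_ix_i-U(N)|\le D$.

Form $\tilde x$ by setting the coordinates in $B$ to zero and adding a common constant to the others so that the total is $U(N)$. If $B=N$, then $U=0$ and we take $\tilde x=0$. We have $\|\tilde x-x\|_1\le5mD$. Define
$$\phi(U)=t\tilde x+(1-t)\Phi(G_U).$$
This vector has total $U(N)$, vanishes on null points, and commutes with permutations. If $U\in\mathcal U$ is additive, its weights have $\ell_1$ norm at most $2$. Then $D=0$, and by (9) the vector $\phi(U)$ equals those weights.

**The estimator.** Compute $\widehat D,\hat t,\hat x$ from $\widehat G$, and output $\hat t\hat x+(1-\hat t)\Phi(\widehat G)$. Let $\delta=2\eta=\gamma^2/\Lambda$. On the event in (8),
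$$|D-\widehat D|\le\delta,\qquad |t-\hat t|\le m\delta/\gamma,\qquad \|x-\hat x\|_1\le4m(D+\delta),$$
where the last bound uses (9). The error equals
$$t(\tilde x-\hat x)+(1-t)\big(\Phi(G_U)-\Phi(\widehat G)\big)+(t-\hat t)\big(\hat x-\Phi(\widehat G)\big).$$
Since $tmD\le\gamma$ and $m\delta\le\gamma^2/5$, Lemma 2 bounds its $\ell_1$ norm by
$$9\gamma+4m\delta+27\gamma+3m\delta/\gamma\le38\gamma=\epsilon.\qquad∎$$

### A.7 Proof of Theorem 1

**Upper bound.** Apply part 2 of Theorem 2 with $K=3$ and $\alpha=7\epsilon$. Its conclusion contradicts faithfulness, because $\alpha/3>2\epsilon$. Any error tolerated at budget $q$ therefore satisfies
$$\eta\le7\epsilon\sqrt{27\log(72q)/n}.$$
Theorem 3 gives $\eta=O(\epsilon/\log n)$. Both arguments use only monotone utilities, and neither uses symmetry.

**Lower bound.** Let $m=\max\{1,\lceil\sqrt{22000\,n/\log q}\,\rceil\}$, with $m=1$ if $q=\infty$. Then $\Lambda=O(1/\rho(n,q))$. Proposition 2 gives an admissible valuation that tolerates error
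$$\eta=\frac{\epsilon^2}{2888\Lambda}=\Omega\big(\epsilon^2\rho(n,q)\big).$$
Its $\ell_1$ guarantee covers all groups simultaneously.

It remains to check the budget for finite $q$. We have $e^{2200n/m^2}\le q^{1/10}$, and both $m$ and $\Lambda$ are $O(\sqrt n)$. By Theorem 5, the number of evaluations is $O(\epsilon^{-4}n^{5/2}\log n)\cdot q^{1/10}$. Since $q^{9/10}\ge n^{2.7}$, this is at most $q$ for $n\ge n_0(\epsilon)$. ∎
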